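\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\ov}{\overline{\mathbf{v}}}
\newcommand{\oz}{\overline{\mathbf{z}}}
\newcommand{\ws}{\mathbf{w}^{\star}}
\allowdisplaybreaks

\begin{document}

\title{FedMeld Revisited: A Short Proof of a Corrected Convergence Bound for Model-dispersal Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
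\maketitle

\begin{abstract}
FedMeld, due to Chen, Chen, and Huang, trains one model over many ground areas by letting satellites carry stale parameters from each area to the next. Its main theorem bounds the excess loss after $R$ steps by an $O(1/R)$ term plus a multiple of the disagreement between clients at step $R-1$. That theorem cannot be proved as stated: we give two quadratic losses that satisfy its hypotheses and violate its conclusion by an arbitrarily large factor. We then give a short proof of a corrected theorem, with the same learning rate and a weaker staleness condition. The $O(1/R)$ term becomes smaller, while the final disagreement is replaced by a weighted average over all steps, multiplied by half the condition number. The proof consists of one co-coercivity estimate and one scalar induction. Together with a spectral estimate on the ring of areas, it gives $O(1/R)$ convergence under full and partial participation. It also shows that the original inequality does hold once $R$ passes an explicit threshold.
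\end{abstract}

\section{Introduction}
In a space-ground integrated network, a satellite can act as the parameter server for federated learning (FL)~\cite{mcmahan} in the area below it. To learn a single model, different areas must also exchange parameters. The FedMeld algorithm of Chen, Chen, and Huang~\cite{fedmeld} does this through orbital motion alone. A satellite stores the model of one area, flies to the next, and blends its now outdated copy into the model that it finds there.

The main result of~\cite{fedmeld}, its Theorem~1, concerns smooth and strongly convex losses. It asserts that the excess loss after $R$ steps is at most an explicit $O(1/R)$ term plus $LQ_{R-1}$, where $L$ is the smoothness constant and $Q_t$ is the disagreement between clients at step $t$. The argument imports a one-step lemma of Li \emph{et al.}~\cite{li} and continues with separate inductions for mixing and non-mixing steps. The lemma produces an error $2Q_t$ at every step, but the inductions omit this error, and it is restored only for the last step. This gap cannot be filled, because the asserted inequality is false.

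Two questions therefore arise: 1) What is true under the hypotheses of~\cite{fedmeld}? 2) How simply can it be proved? We know of no other proof or correction of the FedMeld bound, and the closest analyses do not apply directly. \textbf{First}, the theory of local and decentralized stochastic gradient descent (SGD) in~\cite{stich,li,khaled,koloskova,spiridonoff} relies on a mean model that follows an SGD recursion. In FedMeld, each mixing step pulls the mean back toward an earlier value. \textbf{Second}, methods that do exchange stale models, such as those of~\cite{assran,zhou}, use update rules designed to avoid this effect.

Our key observation is that a gradient step contracts the squared error by $(1-\mu\eta_t)^2$, whereas the lemma of~\cite{li} records only $1-\mu\eta_t$. Here $\mu$ is the strong convexity constant and $\eta_t$ is the learning rate. With the rate used in~\cite{fedmeld}, the sharper recursion telescopes, and the cost of a stale model factors as a difference of two squares. Our contributions are the following.
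\begin{itemize}
\item \textbf{A counterexample:} A one-dimensional example with exact gradients refutes Theorems~1--3 of~\cite{fedmeld} (Proposition~\ref{prop:counter}). Consequently, we do not prove the original statement for every $R$.
\item \textbf{A corrected theorem with a short proof:} Theorem~\ref{thm:full} covers every choice of parameters allowed in~\cite{fedmeld}. Its proof uses no bound on gradients or on heterogeneity, and its only external ingredient is the co-coercivity of a smooth convex function.
\item \textbf{Recovery of the original bound:} We show that $Q_t=O(1/t^2)$ (Theorem~\ref{thm:Q}). The original inequality then follows beyond an explicit threshold, even without its last term (Corollary~\ref{cor:recover}). Partial participation costs one additional variance term (Theorem~\ref{thm:partial}).
\end{itemize}

Several tools are borrowed. Following a virtual mean is the perturbed iterate method~\cite{mania,stich}. One-step bounds in which $Q_t$ has a coefficient of order $\eta_tL$ appear in~\cite{stich,khaled,koloskova}, and our Lemma~\ref{lem:step} is a variant of these. Telescoping with polynomial weights is taken from~\cite{lacoste}. The nearest bound in form is that of Spiridonoff \emph{et al.}~\cite[Theorem~1]{spiridonoff}, which treats the last iterate of local SGD with identical losses and no staleness. Pu \emph{et al.}~\cite{pu} studied the transient after which the network ceases to affect decentralized SGD. What is new here is the counterexample, the treatment of stale mixing in Lemma~\ref{lem:stale}, and the resulting bounds for FedMeld.

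Section~\ref{sec:model} fixes the model, Section~\ref{sec:analysis} states the algorithm and the results, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs, and Table~\ref{tab:notation} collects the symbols.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\footnotesize
\begin{tabular}{|c|p{5.7cm}|}\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$M$, $N_i$, $U_i$ & Numbers of areas, of clients in area $i$, and of those selected per round.\\ \hline
$R$, $E$ & Steps in total and steps per round.\\ \hline
$K$, $\delta$ & Rounds of a cycle before and after the carried model is stored.\\ \hline
$P$, $\tau$, $\alpha$ & Cycle length $(K+\delta)E$, staleness $\delta E$, and mixing ratio.\\ \hline
$\eta_t$, $n_t$ & Learning rate $2/(\mu(t+\gamma))$ and shifted time $t+\gamma-2$.\\ \hline
$\Delta_t$, $Q_t$ & Squared error of the mean model and disagreement between clients.\\ \hline
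\end{tabular}
\end{table}

\section{Models and Metrics}\label{sec:model}
We keep the learning model of~\cite{fedmeld}. Its channel and latency models play no part in the convergence theorems.

\subsection{Learning Model}
Areas $1,\dots,M$ lie on a ring, with indices taken modulo $M$. Area $i$ contains a set $\mathcal N_i$ of $N_i$ clients. Client $j\in\mathcal N_i$ has a differentiable loss $F_j:\mathbb R^d\to\mathbb R$ and the weight $p_j=1/(MN_i)$. The goal is to find the minimizer $\ws$ of $F=\sum_jp_jF_j$, and we write $F^*=F(\ws)$.

All clients start from a common model $\bw_0$. At step $t\ge0$, client $j$ holds $\bw_{t,j}$, draws a stochastic gradient $\bg_{t,j}$ there, and computes
\begin{equation}
\bv_{t+1,j}=\bw_{t,j}-\eta_t\bg_{t,j}.
\end{equation}

\subsection{Performance Metric}
Let $\ow_{t,i}$ be the mean of $\bw_{t,j}$ over $\mathcal N_i$, and let $\ow_t=\sum_jp_j\bw_{t,j}$. Define $\ov_{t,i}$ and $\ov_t$ in the same way. We measure performance by $\Ex F(\ow_R)-F^*$ and control it through
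\begin{gather*}
\Delta_t=\Ex\|\ow_t-\ws\|^2,\qquad \Delta'_t=\Ex\|\ov_t-\ws\|^2,\\
Q_t=\sum_jp_j\Ex\|\bw_{t,j}-\ow_t\|^2 .
\end{gather*}

\section{FedMeld Algorithm and Convergence Analysis}\label{sec:analysis}
This section recalls the algorithm and the bound claimed for it, shows that the claim fails, and then states the corrected results.

\subsection{FedMeld Algorithm}
Fix positive integers $E,K,\delta$ and a ratio $\alpha\in(0,1)$. Each area aggregates its clients at the end of every round of $E$ steps. Every $K+\delta$ rounds, it also mixes in the model that the preceding area held $\delta$ rounds earlier. Put $P=(K+\delta)E$ and $\tau=\delta E<P$. Let $A_t=1$ if $P$ divides $t$, and $A_t=0$ otherwise.\footnote{The period of $A_t$ is printed once in~\cite{fedmeld} as $K+\delta$. The description of the algorithm and Appendix~C there count it in rounds, as we do. The two readings agree in Proposition~\ref{prop:counter}, where $E=1$.} For $t\ge1$ and $j\in\mathcal N_i$, the update is
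\begin{equation}\label{eq:update}
\bw_{t,j}=\begin{cases}
\bv_{t,j}, & E\nmid t,\\
(1-\alpha A_t)\ov_{t,i}+\alpha A_t\ow_{t-\tau,i-1}, & E\mid t.
\end{cases}
\end{equation}
Terms multiplied by $A_t=0$ are understood to be absent. Averaging over the ring gives $\ow_t=(1-\alpha A_t)\ov_t+\alpha A_t\ow_{t-\tau}$, so convexity of the squared norm yields
\begin{equation}\label{eq:mix}
\Delta_t\le(1-\alpha A_t)\Delta'_t+\alpha A_t\Delta_{t-\tau}.
\end{equation}

Under \emph{partial participation}, $\ov_{t,i}$ in~\eqref{eq:update} is replaced by the mean over a uniformly random set of $U_i$ clients of area $i$. These sets are independent across areas and rounds, and independent of the minibatches. As in~\cite{li}, we let the unselected clients take their local steps virtually, which does not change the output. The output $\oz_R$ is obtained by averaging $\bw_{R,j}$ over the selected clients of each area and then over the areas.

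\subsection{Assumptions and the Original Bound}
The hypotheses are those of~\cite{fedmeld}.

\begin{assumption}[Smoothness]\label{a:smooth}
For all $j,\bx,\by$, we have $F_j(\by)\le F_j(\bx)+\langle\nabla F_j(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{a:convex}
The reverse inequality holds with $L$ replaced by $\mu>0$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{a:noise}
Given the past, the $\bg_{t,j}$ are independent, with means $\nabla F_j(\bw_{t,j})$ and variances at most $\sigma_j^2$.
\end{assumption}

\begin{assumption}[Bounded gradient]\label{a:grad}
For some $G>0$ and all $t,j$, we have $\Ex\|\bg_{t,j}\|^2\le G^2$.
\end{assumption}

The independence in Assumption~\ref{a:noise} is used tacitly in~\cite[Appendix~A]{fedmeld}. Assumption~\ref{a:grad} is imposed along the iterates, as in~\cite{stich,li}. Imposed on all of $\mathbb R^d$, it would contradict Assumption~\ref{a:convex} and make the theorem vacuous; see also~\cite{nguyen}.

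\begin{definition}[Constants of the original bound]
Let $\sigma^2=\sum_jp_j^2\sigma_j^2$, $\Gamma=F^*-\sum_jp_j\min F_j\ge0$, and $B=\sigma^2+6L\Gamma$. Set
\begin{gather*}
D=\frac{2B}{\mu}+\frac{\mu(\gamma+1)}2\Delta_1,\qquad \zeta_1=\frac{LD}{\mu(R+\gamma)},\\
c(\alpha)=\frac1{1-\alpha}-\alpha+\frac12=\frac32+\frac{\alpha^2}{1-\alpha},\\
m(\alpha)=\frac{4(1-\alpha)(2\alpha^2-\alpha+1)}{\alpha(2\alpha^2-3\alpha+3)}.
\end{gather*}
\end{definition}

Throughout, $R\ge2$ and the learning rate is
\begin{equation}\label{eq:rate}
\eta_t=\frac{2}{\mu(t+\gamma)},\qquad \gamma\ge\gamma_0:=\max\Big\{\frac{8L}{\mu},E\Big\}-1 .
\end{equation}
In particular $\gamma\ge7$, and $\eta_tL\le\frac14$ for $t\ge1$. Theorem~1 of~\cite{fedmeld} takes $\gamma=\gamma_0$ and assumes
\begin{equation}\label{eq:oldcond}
\tau\le\frac{m(\alpha)(t+\gamma+1)^2}{(t+\gamma)^2+m(\alpha)(t+\gamma+1)},\quad 1\le t\le R.
\end{equation}
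Its conclusion is
\begin{equation}\label{eq:old}
\Ex F(\ow_R)-F^*\le c(\alpha)\zeta_1+LQ_{R-1}.
\end{equation}
When $P$ divides $R-1$, Theorem~2 of~\cite{fedmeld} bounds $Q_{R-1}$ by a multiple of $(E-1)^2G^2$. Theorem~3 there bounds $\Ex F(\oz_R)-F^*$ by $c(\alpha)\zeta_1$ plus another such multiple.

\begin{proposition}[Failure of the original bound]\label{prop:counter}
Take two areas of two clients each, with loss $\frac12(w+1)^2$ in the first area and $(w-1)^2$ in the second. Use exact gradients, and let $w_0=0$, $\mu=1$, $L=2$, $E=\delta=1$, $\alpha=\frac12$, $\gamma=\gamma_0$, and $R=K+2$. Then Assumptions~\ref{a:smooth}--\ref{a:grad} and~\eqref{eq:oldcond} hold. For $K=1000$, the left side of~\eqref{eq:old} exceeds $0.079$ and the right side is below $0.067$. As $K\to\infty$, the two sides tend to $\frac1{12}$ and $0$. Theorems~2 and~3 of~\cite{fedmeld} also fail for $K=1000$.
\end{proposition}
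\begin{proof}
The computation is in Appendix~\ref{app:counter}.
\end{proof}

During a long cycle, each area settles at its own minimizer. One mixing step then removes almost all disagreement, but leaves the mean near the midpoint of the two minimizers, which is not $\ws$. This is the familiar bias of one-shot averaging on heterogeneous data~\cite{li}. It is created by the earlier disagreements and is invisible to $Q_{R-1}$.

\subsection{Convergence Analysis}
Put $n_t=t+\gamma-2$, so that $\eta_t=2/(\mu n_{t+2})$ and $1-\mu\eta_t=n_t/n_{t+2}$. The first lemma describes a gradient step.

\begin{lemma}[One gradient step]\label{lem:step}
Under Assumptions~\ref{a:smooth}--\ref{a:noise}, for every $t\ge1$,
\begin{equation}\label{eq:step}
n_{t+2}^2\Delta'_{t+1}\le n_t^2\Delta_t+\beta_t,
\end{equation}
where $\beta_t=4\sigma^2/\mu^2+2Ln_tQ_t/\mu$.
\end{lemma}

The second lemma solves this recursion in the presence of stale mixing. It needs the condition
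\begin{equation}\label{eq:cond}
R<P\quad\text{or}\quad\frac{\alpha(\tau-1)}{(1-\alpha)(\tau+1)}\le\Big(1-\frac{\tau}{P+\gamma-1}\Big)^2 .
\end{equation}

\begin{lemma}[Stale mixing]\label{lem:stale}
Let any nonnegative numbers $\Delta_t,\Delta'_t,\beta_t$ satisfy~\eqref{eq:mix} for $2\le t\le R$ and~\eqref{eq:step} for $1\le t<R$. If~\eqref{eq:cond} holds, then
\[
n_R^2\Delta_R\le\gamma^2\Delta_1+\sum_{t=1}^{R-1}\beta_t .
\]
\end{lemma}

Substituting the first lemma into the second gives the corrected form of~\eqref{eq:old}. It involves the weighted disagreement
\[
\overline Q_R=\sum_{t=1}^{R-1}\frac{2n_t}{n_R^2}\,Q_t ,
\]
whose weights sum to less than one because $2n_t<n_{t+1}^2-n_t^2$.

\begin{theorem}[Corrected bound under full participation]\label{thm:full}
Under Assumptions~\ref{a:smooth}--\ref{a:noise} and~\eqref{eq:cond},
\begin{align}
\Ex F(\ow_R)-F^*&\le\frac{2L\sigma^2}{\mu^2(R+\gamma)}+\frac{L\gamma^2\Delta_1}{2n_R^2}+\frac{L^2}{2\mu}\overline Q_R\label{eq:sharp}\\
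&\le\frac98\,\zeta_1+\frac{L^2}{2\mu}\overline Q_R.\label{eq:main}
\end{align}
Moreover, the original condition~\eqref{eq:oldcond} implies~\eqref{eq:cond}.
\end{theorem}
\begin{proof}
Appendix~\ref{app:full} proves both lemmas and the theorem.
\end{proof}

To obtain a rate, we need the disagreement to decay. Define
\[
T=\frac{(K+\delta)EM^2}{4\alpha(1-\alpha)},\qquad H=T+\frac{T^2}{\gamma},
\]
where $T$ serves as a mixing time of the ring, counted in steps.

\begin{theorem}[Decay of the disagreement]\label{thm:Q}
Under Assumption~\ref{a:grad}, with full or partial participation, $Q_t\le H^2G^2\eta_t^2$ for all $t$. Consequently,
\begin{equation}\label{eq:eps}
\frac{L^2}{2\mu}\overline Q_R\le\varepsilon_R:=\frac{7L^2G^2H^2\ln(1+R/\gamma)}{\mu^3(R+\gamma)^2}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:Q}.
\end{proof}

Since $c(\alpha)>\frac32$, the room left in the first term of~\eqref{eq:main} eventually absorbs $\varepsilon_R$.

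\begin{corollary}[Recovery of the original bound]\label{cor:recover}
Assume full participation, Assumptions~\ref{a:smooth}--\ref{a:grad}, and~\eqref{eq:cond}. Then~\eqref{eq:old} holds, even with $LQ_{R-1}$ deleted, if $D=0$ or
\begin{equation}\label{eq:threshold}
\frac{R+\gamma}{\ln(1+R/\gamma)}\ge\frac{19LG^2H^2}{\mu^2D}.
\end{equation}
For $D>0$, condition~\eqref{eq:threshold} holds for all sufficiently large $R$. It holds for every $R\ge2$ if the offset in~\eqref{eq:rate} satisfies $\gamma\ge7LG^2H^2/(\mu^2D)$.
\end{corollary}
\begin{proof}
The deduction is in Appendix~\ref{app:recover}.
\end{proof}

Lemma~\ref{lem:stale} allows arbitrary $\beta_t\ge0$, so client sampling requires no new induction. Let $\chi=\max_i\frac{N_i-U_i}{MU_i(N_i-1)}$, where the fraction is read as $0$ if $N_i=1$.

\begin{theorem}[Corrected bound under partial participation]\label{thm:partial}
Under Assumptions~\ref{a:smooth}--\ref{a:grad} and~\eqref{eq:cond},
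\begin{equation}\label{eq:partial}
\Ex F(\oz_R)-F^*\le\frac98\,\zeta_1+\frac{8L\chi EG^2}{\mu^2(R+\gamma)}+\varepsilon_R .
\end{equation}
\end{theorem}
\begin{proof}
The sampling error is bounded in Appendix~\ref{app:partial}.
\end{proof}

\begin{remark}[Cost of the correction]
The first term of~\eqref{eq:main} improves on that of~\eqref{eq:old}. The second has the coefficient $L^2/(2\mu)$ in place of $L$. The same coefficient arises without staleness from~\cite[Lemma~1]{spiridonoff}. We do not know whether it can be lowered to $L$, and we have not optimized the threshold~\eqref{eq:threshold}.
\end{remark}

\begin{remark}[The original bound under partial participation]
For $E\ge2$, the right side of~\cite[Theorem~3]{fedmeld} contains a positive term independent of $R$. By~\eqref{eq:partial}, that bound holds for all large $R$, and the constant term is not an actual error floor. The proof in~\cite{fedmeld} reuses the full participation estimate for $\Delta_t$, so in effect it samples only the output. In that model, at most the last round contributes in Appendix~\ref{app:partial}. The middle term of~\eqref{eq:partial} then becomes $O(R^{-2})$, and the original bound holds for all large $R$ when $E=1$ as well.
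\end{remark}

\begin{remark}[Roles of $\delta$ and $\alpha$]
Condition~\eqref{eq:cond} can be much weaker than~\eqref{eq:oldcond}. For $\alpha=\frac15$ it allows every $\delta\le K$, whereas~\eqref{eq:oldcond} forces $\delta E\le5$. Once~\eqref{eq:cond} holds, $\delta$ and $\alpha$ enter~\eqref{eq:partial} only through the lower-order term $\varepsilon_R$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The convergence theorem stated for FedMeld is false because it charges only for the last disagreement between clients. The algorithm nevertheless converges at rate $O(1/R)$ under the same hypotheses, and the stated inequality holds after an explicit transient. The corrected theorem needs only a squared contraction for the gradient step and a scalar induction for the stale model.

The choice of $\delta$ and $\alpha$ in~\cite{fedmeld} minimizes the right side of its Theorem~3, which is not a valid bound in general. Repeating that design with a valid bound, and finding the sharp length of the transient, are natural next steps.

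\appendices

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Here $\gamma=15$ and $F(w)=\frac23+\frac34(w-\frac13)^2$. Each gradient step moves a model part of the way toward its own minimizer, $-1$ or $1$. All models therefore stay in $[-1,1]$, and the assumptions hold with $\sigma_j=0$ and $G=4$. Since $m(\frac12)=2$, condition~\eqref{eq:oldcond} reads $s^2+2(s+1)\le2(s+1)^2$ with $s=t+\gamma$, which is true.

We have $\Gamma=\frac23$, $B=8$, and $\Delta_1=(\frac1{15}-\frac13)^2<\frac18$. Thus $D<17$ and $c(\frac12)\zeta_1=2\zeta_1<68/(K+17)$.

The first mixing occurs at step $P=K+1=R-1$. At step $K$, and again just before the mixing, the distance from each model to its own minimizer is at most
\[
\prod_{t=0}^{K-1}\frac{t+13}{t+15}=\frac{182}{(K+13)(K+14)}\le r:=\frac{182}{K^2}.
\]
Each mixed model is the midpoint of a point of $[-1,-1+r]$ and a point of $[1-r,1]$, so it lies in $[-r/2,r/2]$. Hence
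\[
LQ_{R-1}\le\frac{r^2}2,\qquad |\overline w_R|\le\frac r2+G\eta_{K+1}=\frac r2+\frac8{K+16}.
\]
The two limits follow. For $K=1000$ we get $|\overline w_R|<0.008$, so the left side of~\eqref{eq:old} exceeds $\frac34(\frac13-0.008)^2>0.079$. The right side is at most $68/1017+r^2/2<0.067$.

Theorems~2 and~3 of~\cite{fedmeld} also require their constant $\kappa_1$ to be below $1$. Here it tends to $\frac12$ as their free parameter $b$ tends to $0$. Since $E=1$, these theorems assert $Q_{R-1}=0$ and $\Ex F(\overline z_R)-F^*\le2\zeta_1$. The two mixed models differ by half the difference of the last gradient steps of the two areas. Those steps are nonzero and have opposite signs, so $Q_{R-1}>0$. Clients in one area coincide, so $\overline z_R=\overline w_R$ and the second assertion fails too. \hfill$\square$

The failure of~\eqref{eq:old} is not special to $E=1$. Take $E=2$, $\delta=1$, $\alpha=0.45$, and $R=P+1$. Condition~\eqref{eq:oldcond} becomes $m(\alpha)\ge2s^2/(s^2-1)$, which holds since $m(\alpha)>2.2$ and $s\ge16$. As $K\to\infty$, the mixed models tend to $\mp0.1$, and the two sides of~\eqref{eq:old} tend to $\frac1{12}$ and $0.02$.

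\section{Proof of Theorem~\ref{thm:full}}\label{app:full}
We use co-coercivity~\cite[Theorem~2.1.5]{nesterov}: a convex function $f$ that satisfies the inequality of Assumption~\ref{a:smooth} obeys
\[
\|\nabla f(\bx)-\nabla f(\by)\|^2\le L\langle\nabla f(\bx)-\nabla f(\by),\bx-\by\rangle .
\]

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\eta=\eta_t$, $\theta=1-\mu\eta$, $\bx=\ow_t-\ws$, $\bd_j=\bw_{t,j}-\ow_t$, and
\[
\bh_j=\nabla F_j(\bw_{t,j})-\nabla F_j(\ws)-\mu(\bx+\bd_j).
\]
Co-coercivity of $F_j-\frac\mu2\|\cdot\|^2$ gives
\[
2\langle\bh_j,\bx\rangle\ge\tfrac2L\|\bh_j\|^2-2\langle\bh_j,\bd_j\rangle\ge\tfrac1L\|\bh_j\|^2-L\|\bd_j\|^2 .
\]
Since $\eta L\le\frac14\le\theta$, expanding the square shows that
\[
\|\theta\bx-\eta\bh_j\|^2\le\theta^2\|\bx\|^2+\theta\eta L\|\bd_j\|^2 .
\]
Now $\sum_jp_j\nabla F_j(\ws)=\sum_jp_j\bd_j=0$. Given the past, $\ov_{t+1}-\ws$ therefore has mean $\sum_jp_j(\theta\bx-\eta\bh_j)$, and its variance is at most $\eta^2\sigma^2$. By Jensen's inequality,
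\[
\Delta'_{t+1}\le\theta^2\Delta_t+\theta\eta LQ_t+\eta^2\sigma^2 .
\]
Multiplying by $n_{t+2}^2$ gives~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stale}]
Let $S_t=\gamma^2\Delta_1+\sum_{s=1}^{t-1}\beta_s$. We prove by induction that
\[
n_{t+1}^2\Delta_t\le S_t\ \text{ if }A_t=0,\qquad n_t^2\Delta_t\le S_t\ \text{ if }A_t=1 .
\]
In either case, $n_t^2\Delta_t\le S_t$. The claim holds at $t=1$ because $n_2=\gamma$. If $t\ge2$ and $A_t=0$, then $n_{t+1}^2\Delta_t\le n_{t-1}^2\Delta_{t-1}+\beta_{t-1}\le S_t$.

Suppose that $A_t=1$, and put $a=t-\tau\ge1$. No mixing occurs at steps $a,\dots,t-1$. Multiply~\eqref{eq:step} at step $s$ by $n_{s+1}^2$ and sum over $a\le s<t$. The sum telescopes to
\[
n_t^2n_{t+1}^2\Delta'_t\le n_a^2n_{a+1}^2\Delta_a+n_t^2(S_t-S_a).
\]
Inserting this and $n_{a+1}^2\Delta_a\le S_a$ into~\eqref{eq:mix}, we obtain
\[
n_t^2\Delta_t\le S_t+\Big[(1-\alpha)\frac{n_a^2}{n_{t+1}^2}+\alpha\frac{n_t^2}{n_{a+1}^2}-1\Big]S_a .
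\]
Because $n_t+n_{a+1}=n_{t+1}+n_a$, the bracket equals
\[
(n_{t+1}+n_a)\Big[\frac{\alpha(\tau-1)}{n_{a+1}^2}-\frac{(1-\alpha)(\tau+1)}{n_{t+1}^2}\Big].
\]
This is nonpositive by~\eqref{eq:cond}, since $P\le t\le R$ and $n_{a+1}/n_{t+1}\ge1-\tau/(P+\gamma-1)>0$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:sharp} and~\eqref{eq:main}]
Smoothness and the two lemmas give
\[
\Ex F(\ow_R)-F^*\le\frac L2\Delta_R\le\frac L2\Big[\frac{4\sigma^2R}{\mu^2n_R^2}+\frac{\gamma^2\Delta_1}{n_R^2}+\frac L\mu\overline Q_R\Big].
\]
As $\gamma\ge7$, we have $R(R+\gamma)\le n_R^2$, which yields~\eqref{eq:sharp}. For~\eqref{eq:main}, use $\sigma^2\le B$ and, since $n_R\ge\gamma$,
\[
\frac{\gamma^2}{n_R^2}\le\frac{\gamma}{n_R}\le\frac{\gamma+2}{R+\gamma}\le\frac98\cdot\frac{\gamma+1}{R+\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof that~\eqref{eq:oldcond} implies~\eqref{eq:cond}]
There is nothing to show if $R<P$ or $\tau=1$. Otherwise put $s=P+\gamma-1$ and $y=s-\tau\ge7$. We need~\eqref{eq:oldcond} only at $t=P-1$, where it reads
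\[
\tau s^2\le m(\alpha)(s+1)(y+1).
\]
Since $\tau\ge2$, we have $(s+1)(y+1)<s^2$, so $m(\alpha)>2$. The identity
\[
m(\alpha)-2=\frac{2(1-2\alpha)(3\alpha^2-3\alpha+2)}{\alpha(2\alpha^2-3\alpha+3)}
\]
then forces $\alpha<\frac12$. In this range $2(2\alpha^2-\alpha+1)\le2\alpha^2-3\alpha+3$, that is, $m(\alpha)\le2(1-\alpha)/\alpha$. Hence
\begin{align*}
\frac{\alpha(\tau-1)s^2}{(1-\alpha)(\tau+1)}&\le2(y+1)\frac{(\tau-1)(y+\tau+1)}{\tau(\tau+1)}\\
&\le2(y+1)\Big(\frac y6+1\Big)\le y^2 .
\end{align*}
Here we used $6(\tau-1)\le\tau(\tau+1)$, valid for every integer $\tau$, and then $y\ge7$. Dividing by $s^2$ gives~\eqref{eq:cond}.
\end{proof}

\section{Proof of Theorem~\ref{thm:Q}}\label{app:Q}
We apply the usual consensus argument~\cite{nedic,koloskova} once per cycle. Give random families $X=(\bx_j)$ the norm $|X|=(\sum_jp_j\Ex\|\bx_j\|^2)^{1/2}$. Then $\sqrt{Q_t}$ is the distance from $W_t=(\bw_{t,j})$ to the subspace of families whose members all coincide.

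For $kP<t\le(k+1)P$, let $\widehat W_t$ be the family at step $t$ after any aggregation and before any mixing. Each gradient step of this cycle moves the family by at most $G\eta_{kP}$. Aggregation is linear and fixes $W_{kP}$. By Jensen's inequality it does not increase the norm, and this remains true for a uniform sample independent of the family being averaged. Therefore
\begin{equation}\label{eq:drift}
|\widehat W_t-W_{kP}|\le GP\eta_{kP}.
\end{equation}

On families that are constant within each area, let $C$ be the cyclic shift of the areas. It is an isometry, because every area has weight $1/M$. At $t=(k+1)P$ we have $W_t=(1-\alpha)\widehat W_t+\alpha C\widehat W_{t-\tau}$. By~\eqref{eq:drift}, this is within $GP\eta_{kP}$ of $((1-\alpha)I+\alpha C)W_{kP}$.

Suppose that $M\ge2$. The circulant $(1-\alpha)I+\alpha C$ is diagonal in the Fourier basis, in which frequency $0$ represents agreement. At frequency $l\in\{1,\dots,M-1\}$, its eigenvalue has modulus
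\[
\sqrt{1-4\alpha(1-\alpha)\sin^2(\pi l/M)}\le\lambda:=1-\frac{2P}{T},
\]
since $\sin(\pi l/M)\ge2/M$. It follows that $\sqrt{Q_{(k+1)P}}\le\lambda\sqrt{Q_{kP}}+GP\eta_{kP}$. Iterating from $Q_0=0$ and applying~\eqref{eq:drift} once more, we find for $kP\le t<(k+1)P$ that
\[
\sqrt{Q_t}\le GP\Big(\eta_{kP}+\sum_{l=1}^k\lambda^{l-1}\eta_{(k-l)P}\Big).
\]
For $0\le l\le k$ we have $\eta_{(k-l)P}\le(1+(l+1)P/\gamma)\eta_t$. With $u=1/(1-\lambda)=T/(2P)\ge1$, summing the series gives
\[
\sqrt{Q_t}\le G\eta_t\Big[P(1+u)+\frac{P^2(1+u+u^2)}{\gamma}\Big]\le GH\eta_t .
\]
If $M=1$, then $Q_{kP}=0$, the sum over $l$ is absent, and the same bound follows from $P\le T$.

Finally, $n_tQ_t\le4G^2H^2/(\mu^2(t+\gamma))$. Combining this with $\sum_{t=1}^{R-1}1/(t+\gamma)\le\ln(1+R/\gamma)$ and $n_R\ge\frac79(R+\gamma)$ proves~\eqref{eq:eps}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:recover}}\label{app:recover}
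Since $19>56/3$, condition~\eqref{eq:threshold} gives $\varepsilon_R\le\frac38\zeta_1$. By~\eqref{eq:main} and~\eqref{eq:eps}, the excess loss is then at most $\frac32\zeta_1\le c(\alpha)\zeta_1$. The left side of~\eqref{eq:threshold} tends to infinity with $R$, and it is always at least $\mathrm e\gamma>19\gamma/7$. This proves the last two assertions.

If $D=0$, the gradients are exact, $\ws$ minimizes every $F_j$, and $\bw_0-\ws=\eta_0\nabla F(\bw_0)$. As $\eta_0L<1$, this forces $\bw_0=\ws$. All iterates then equal $\ws$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:partial}}\label{app:partial}
We use the following sampling formula~\cite[Theorems~2.1 and~2.2]{cochran}. The mean of $U$ vectors drawn uniformly without replacement from $\bx_1,\dots,\bx_N$ has expectation $\overline\bx=\frac1N\sum_j\bx_j$ and variance $\frac{N-U}{UN(N-1)}\sum_j\|\bx_j-\overline\bx\|^2$.

If $E\nmid R$, regard the output as one more aggregation at step $R$. Then $\oz_R=\ow_R$ in every case. Consider a round of length $\ell\le E$ that ends at step $t$, and let $\widetilde\bv_t$ be the mean over the areas of the sampled means. Given the vectors $\bv_{t,j}$, it has expectation $\ov_t$ and variance at most
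\[
\chi\sum_i\sum_{j\in\mathcal N_i}p_j\|\bv_{t,j}-\ov_{t,i}\|^2\le\chi\sum_jp_j\|\bv_{t,j}-\bw_{t-\ell,j}\|^2,
\]
because $\bw_{t-\ell,j}$ is constant within each area. The right side has expectation at most $\chi\ell^2G^2\eta_{t-\ell}^2$. Also, $\ell-1\le\gamma$ gives $n_{t+1}\eta_{t-\ell}\le4/\mu$.

At each such step $t\ge2$, redefine $\Delta'_t=\Ex\|\widetilde\bv_t-\ws\|^2$. Then~\eqref{eq:mix} still holds, and Lemma~\ref{lem:step} gives~\eqref{eq:step} with $\beta_{t-1}$ increased by $16\chi\ell EG^2/\mu^2$. The lengths of the rounds add up to $R$, so the bound of Lemma~\ref{lem:stale} increases by at most $16\chi EG^2R/\mu^2$. The proof of~\eqref{eq:main} now applies with this extra term, and~\eqref{eq:eps} gives~\eqref{eq:partial}. \hfill$\square$

\end{document}
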